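# Crowd Feedback Counts Half: The Exact Learning Threshold for Performative Prediction in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When many learners share an environment that reacts to their deployments, repeated retraining converges if the reflexivity matrix $\Gamma$ has spectral radius below one. Mahrous and Di Pietro, who introduced this matrix, asked which systems remain learnable above one. We answer this question for large populations of scalar agents with bounded best responses. Let $S$ record each agent's feedback on itself, assumed below one, and let $M$ record the feedback from whole populations, so that $\rho(\Gamma)=\rho(S+M)$. We prove that the boundary of learnability is $\rho(S+M/2)=1$. Below it, an $\varepsilon$-stable profile can be found in $\mathrm{poly}(1/\varepsilon)$ deployments, however many agents there are. On it, the number of deployments is still independent of the number of agents. Above it, every learner needs exponentially many deployments to reach a fixed accuracy, even with central coordination, randomization and noiseless observations. For the uniform rank-one network, the learning threshold is therefore exactly $\rho(\Gamma)=2$. The factor one half comes from the Plotkin bound of coding theory.

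## 1 Introduction

A lender's acceptance cutoff changes who applies to other lenders. A seller's forecast changes the demand that other sellers must forecast. In a large market each such influence is small, but their sum can be large, and retraining may then never settle.

Mahrous and Di Pietro (2026) describe such systems by a nonnegative matrix $\Gamma$ of pairwise best-response sensitivities. They prove that retraining converges when $\rho(\Gamma)<1$. For the rank-one family $\Gamma=(1+\varepsilon)vv^\top$, they prove that every learner suffers linear loss for about $1/\varepsilon$ rounds. That lower bound comes from observation noise of variance proportional to $1/\varepsilon$, and its proof also works with $1-\varepsilon$ in place of $1+\varepsilon$. They leave open which supercritical systems are learnable.

We ask at what strength the feedback itself makes learning intractable. We study networks with finitely many populations of $n$ scalar agents each. Agents in a population share sensitivity bounds and nothing else. Each may respond to the full deployment profile through its own unknown nonlinear function.

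The answer is again a spectral radius, but of a different matrix: self-feedback counts in full, and feedback from a population counts half. For $\Gamma=\rho\,vv^\top$ with $v=\mathbf 1/\sqrt n$, the results read as follows.

| Feedback strength | Deployments needed for accuracy $\varepsilon$ |
|---|---|
| $\rho<1$ | $O(\log(1/\varepsilon))$, by retraining (Mahrous and Di Pietro) |
| $1\le\rho<2$ | at most $\mathrm{poly}(1/\varepsilon)$, independently of $n$ |
| $\rho=2$ | bounded independently of $n$ |
| $\rho>2$ | $e^{\Omega(n)}$, for a fixed $\varepsilon>0$ |

The reason for the factor is combinatorial. Two profiles can disagree maximally in every coordinate, and this is the case that $\rho(\Gamma)$ measures. Among many profiles, a typical pair attains at most about half of the maximal disagreement. For $\rho<2$, retraining can thus expand individual distances, yet it shrinks the separation of every large family of profiles.

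**Contributions.** First, we reduce the behavior of retraining on large families of profiles to the matrix $H=S+M/2$ (Theorem 2). Second, we give a deterministic learner that uses $\mathrm{poly}(1/\varepsilon)$ deployments when $\rho(H)<1$, without knowing the network (Theorem 4). Third, we prove an exponential lower bound for every population network with $\rho(H)>1$ (Theorem 6). Together with Corollary 5, these results show that learning at a cost independent of population size is possible if and only if $\rho(H)\le1$.

## 2 Related Work

**Performative prediction.** Perdomo et al. (2020) introduced performative stability and the scalar contraction condition. Anagnostides et al. (2026) proved PPAD-hardness and exponential query lower bounds for one high-dimensional learner whose retraining map has Lipschitz constant $1+O(\varepsilon)$. Diakonikolas (2025) gave efficient algorithms when the expansion is of the order of the target accuracy. In our tractable regime the expansion can be a fixed constant in every norm while the accuracy tends to zero. Farina and Perdomo (2026a,b) compute stable *mixtures* under arbitrary feedback, and single stable models when the sensitivity ratio is at most one. We seek a single profile.

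**Multi-agent performativity and large games.** Narang et al. (2023), Wang et al. (2023) and Mahrous and Di Pietro (2026) give conditions for particular dynamics to converge. Piliouras and Yu (2023) exhibit a transition to chaos. Our threshold concerns all learners. Kearns and Mansour (2002) compute equilibria of large games that depend on a known scalar summary of play, whereas we assume no summary. Goldberg and Katzman (2023) prove query lower bounds for games with small payoff influences. We know of no earlier result that locates the exact tractability threshold for best-response influences of order $1/n$.

**Fixed points and lower bounds.** Our upper bound combines the counting argument of Plotkin (1960) with a local, quantitative form of the fixed-point theorem of Darbo (1955). Lemma 3 is a uniform finite version of a theorem of Arias-de-Reyna (1991). Our lower bound builds on the hidden paths of Hirsch, Papadimitriou and Vavasis (1989). Babichenko (2016) extended these to randomized algorithms, and Rubinstein (2016) combined them with error-correcting codes. Revealing a random chain a few links at a time is also a standard device in oracle complexity. The new difficulty is to realize such a path with asymptotically no loss in the sensitivity constant.

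## 3 Model

There are $k=mn$ agents, divided into populations $V_1,\dots,V_m$ of size $n$. Agent $i$ deploys $w_i\in\mathbb R$. The profile $w$ induces a distribution $D(w)$, under which agent $i$ has risk $F_i(u;w)=\mathbb E_{z\sim D(w)}\ell_i(u;z)$.

As in Mahrous and Di Pietro (2026), $F_i$ is differentiable and $\mu_i$-strongly convex in $u$, and
$$|\partial_uF_i(u;w)-\partial_uF_i(u;w')|\le\sum_j a_{ij}|w_j-w'_j|.$$
The reflexivity matrix is $\Gamma_{ij}=a_{ij}/\mu_i$. Their Theorem 1 states that the best responses $B_i(w)=\arg\min_uF_i(u;w)$ satisfy $|B_i(w)-B_i(w')|\le\sum_j\Gamma_{ij}|w_j-w_j'|$.

**Assumption 1 (Population network).** There are a nonnegative $m\times m$ matrix $M$ and a matrix $S=\mathrm{diag}(s_1,\dots,s_m)$ with $0\le s_a<1$ such that
$$\Gamma=S\otimes I_n+M\otimes\tfrac1n\mathbf 1\mathbf 1^\top .$$

**Assumption 2 (Bounded responses).** The map $B$ takes values in $[-1,1]^k$.

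The second assumption guarantees an equilibrium, by Brouwer's theorem. The first gives $\rho(\Gamma)=\rho(S+M)$.

Write $w_b$ for the block of population $b$, and $\|\cdot\|_1$ for the **average** absolute value of the entries of a vector. Then, for $i\in V_a$,
$$|B_i(w)-B_i(w')|\le s_a|w_i-w_i'|+\sum_bM_{ab}\|w_b-w_b'\|_1. \tag{1}$$
For $q\in\mathbb R^m_{++}$, let $\|x\|_q=\max_a\max_{i\in V_a}|x_i|/q_a$.

A *learner* adaptively deploys profiles $w^0,w^1,\dots$ and observes $B(w^t)$. A profile is *$\varepsilon$-stable* if $\|w-B(w)\|_\infty\le\varepsilon$. The cumulative excess loss is
$$\mathrm{Reg}_T=\sum_{t<T}\sum_i\big(F_i(w^t_i;w^t)-F_i(B_i(w^t);w^t)\big).$$
Throughout, $S$ and $M$ are fixed, $n$ is arbitrary, and
$$H:=S+\tfrac12M .$$

## 4 The Reduction: From Families of Profiles to $H$

The matrix $\Gamma$ controls how retraining changes the diameter of a set. The matrix $H$ controls a weaker notion of size.

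**Definition 1 (Thin sets).** A set is *$(N,r)$-thin* if it contains no $N$ points whose pairwise distances all exceed $r$.

**Theorem 2 (Contraction of separation).** *Let $q>0$ and $\kappa>0$ satisfy $Hq\le\kappa q$. For all $N$ and $\eta>0$ there is $N'=N'(N,\eta,m)$ with the following property. If $A$ is $(N,r)$-thin in $\|\cdot\|_q$, then $B(A)$ is $(N',(1+\eta)\kappa r)$-thin.*

*Proof.* Take $N'$ points of $A$. Color a pair $x,y$ "far" if $\|x-y\|_q>r$. Otherwise color it by the cell, in a grid of side $\eta/4$, that contains
$$\big(\|x_b-y_b\|_1/(rq_b)\big)_{b\le m}\in[0,1]^m.$$
Choose $W\ge\max\{N,2\}$ with $W/(2(W-1))\le\frac12+\frac\eta4$. For large $N'$, Ramsey's theorem gives $W$ points whose pairs all have the same color. By thinness this color is not "far".

In a coordinate $j\in V_b$, these points take values in an interval of length $rq_b$. Any threshold separates at most $W^2/4$ pairs. Integrating over thresholds shows that the mean pairwise distance in this coordinate is at most $(\frac12+\frac\eta4)rq_b$.

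All pairs lie in the same cell, so every pair satisfies $\|x_b-y_b\|_1\le\frac12(1+\eta)rq_b$ for every $b$. Now (1) gives $|B_i(x)-B_i(y)|\le(1+\eta)r(Hq)_a$ for $i\in V_a$. ∎

Our learner averages past responses, so we also need thinness to survive averaging.

**Lemma 3 (Convex hulls).** *For all $N$, $L$ and $\eta>0$ there is $N'$ with the following property. In any normed space, if $A$ is $(N,r)$-thin and has diameter at most $Lr$, then $\operatorname{conv}A$ is $(N',(1+\eta)r)$-thin.*

*Proof.* Normalize so that $r=1$ and $A$ lies in the ball of radius $L$ about $0$. Suppose that $x_1,\dots,x_{N'}\in\operatorname{conv}A$ have pairwise distances above $1+\eta$. For $i<j$, choose a norm-one functional with $f_{ij}(x_i-x_j)>1+\eta$. By Ramsey's theorem we may pass to a long subsequence on which all the values $f_{ij}(x_i)$ lie in one interval $[a,a+\eta/4]$. Then $f_{ij}(x_j)<a-1-3\eta/4$.

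Color each tuple $i_1<\dots<i_N<j<l_1<\dots<l_N$ by a number $c\in\frac\eta4\mathbb Z$ for which some $y\in A$ satisfies
$$f_{jl_s}(y)\ge c\quad\text{and}\quad f_{i_sj}(y)<c-1\qquad(s=1,\dots,N).$$
Color it blank if no such number exists. Since $|c|\le L$, there are boundedly many colors. The hypergraph Ramsey theorem gives a monochromatic subsequence of length $2W+1$, with $W\ge\max\{2N,8LN/\eta\}$.

Let $j$ be its middle index. The linear function
$$y\mapsto\operatorname{avg}_{l>j}f_{jl}(y)-\operatorname{avg}_{i<j}f_{ij}(y)$$
exceeds $1+3\eta/4$ at $x_j$, and hence at some $y\in A$. The $N$th largest term of the first average is at least that average minus $2LN/W\le\eta/4$. Likewise, the $N$th smallest term of the second is at most that average plus $\eta/4$. These two terms differ by more than $1+\eta/4$. Thus the common color is a number $c$.

Pick $N$ indices that each have at least $N$ predecessors and $N$ successors. For each such $j$, take a tuple centered at $j$ that contains the other picked indices, and let $y_j$ be its witness. Then $f_{ij}(y_i-y_j)>1$ for all picked $i<j$, which contradicts thinness. ∎

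## 5 Subcritical Regime: Learning Independently of Population Size

**The learner.** Fix a resolution $\delta\in(0,1)$. Distances in this description are in $\|\cdot\|_\infty$.

1. Deploy $0$ and set $X=\{0\}$.
2. For $p\in X$, let $C_p=\operatorname{conv}\{B(p'):p'\in X,\ \|p'-p\|_\infty\le8\delta\}$. Take a finite $\delta$-net inside $\{\lambda y:0\le\lambda\le1,\ y\in C_p\}$. Call a net point a *candidate* if it lies within $5\delta$ of $p$.
3. If some candidate is farther than $\delta$ from $X$, deploy it, add it to $X$, and return to step 2. Otherwise output the point of $X$ with the smallest residual.

The procedure uses neither $S$ nor $M$. We run it with $\delta=\frac12,\frac14,\dots$ until its output is $\varepsilon$-stable.

**Theorem 4 (Polynomial learning below the threshold).** *If $\rho(H)<1$, there is $C=C(S,M)$ such that, for every $n$ and $\varepsilon\in(0,1)$, the learner finds an $\varepsilon$-stable profile within $C\varepsilon^{-C}$ deployments. It can be implemented with $Ck\varepsilon^{-C}$ arithmetic operations.*

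*Proof. Accuracy.* The set $X$ is $\delta$-separated in the cube, so each run stops. For the final $X$, define
$$\phi_p(x)=\Big(2-\frac{\|x-p\|_\infty}{2\delta}\Big)_+,\qquad 
\widehat B(x)=\frac{\sum_{p\in X}\phi_p(x)B(p)}{\max\{1,\sum_{p\in X}\phi_p(x)\}}.$$
By Brouwer's theorem, $\widehat B$ has a fixed point $x^*$. Some $\phi_p(x^*)$ is positive, since otherwise $x^*=0\in X$. For this $p$ we have $x^*\in[0,1]\,C_p$, so a candidate lies within $\delta$ of $x^*$.

The run has stopped, so some $p^*\in X$ lies within $2\delta$ of $x^*$. Hence $\phi_{p^*}(x^*)\ge1$, and $x^*$ is a convex combination of responses at points within $6\delta$ of $p^*$. By (1), $\|p^*-B(p^*)\|_\infty=O_{S,M}(\delta)$.

*Number of deployments.* Since $\rho(H)<1$, there are $\kappa\in(0,1)$ and $q$ with $Hq\le\kappa q$ and $1\le q_a\le Q$. Choose $\eta>0$ with $\bar\kappa=(1+\eta)^3\kappa<1$, and an integer $J$ with $2(1+26QJ)\bar\kappa^J\le\frac12$. We now work in $\|\cdot\|_q$, in which $B$ is $2$-Lipschitz.

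Fix any center, and let $X(R)$ be the part of $X$ within distance $R$ of it. We claim that there is $N_*=N_*(S,M)$ such that
$$X(R)\text{ is }(N_*,R/2)\text{-thin for every }R\ge\delta/(2Q). \tag{2}$$
Put $R_j=(1+26Qj)R$ and $r_j=2R_J\bar\kappa^{J-j}$. We show by downward induction that $X(R_j)$ is $(N_j,r_j)$-thin, with $N_j$ depending only on $S$ and $M$. For $j=J$, take $N_J=2$.

Suppose the statement holds for $j$, and let $A=\operatorname{conv}B(X(R_j))$. This set has diameter at most $4R_J$. By Theorem 2 and Lemma 3, it is $(N',(1+\eta)^2\kappa r_j)$-thin for a bounded $N'$. Every deployment was formed from responses at points within $13\delta$ of it. Hence every point of $X(R_{j-1})$ equals $\lambda y$ for some $\lambda\in[0,1]$ and $y\in A$.

Let $y_0\in A$ have maximal norm. Two such points $\lambda y$ and $\lambda'y'$ satisfy
$$|\lambda-\lambda'|\,\|y_0\|_q\le\|\lambda y-\lambda'y'\|_q+8R_J\le10R_J.$$
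We can therefore split $X(R_{j-1})$ into boundedly many groups, in each of which $|\lambda-\lambda'|\,\|y_0\|_q\le\eta\kappa r_j$. Within a group,
$$\|\lambda y-\lambda'y'\|_q\le\|y-y'\|_q+\eta\kappa r_j.$$
Each group is thus $(N',r_{j-1})$-thin, and the pigeonhole principle completes the induction. Since $r_0\le R/2$, this proves (2).

By (2), $X(R)$ is covered by $N_*$ balls of radius $R/2$. Start from the unit ball and subdivide until the radius is below $\delta/(2Q)$. Each resulting ball contains at most one point of $X$, so
$$|X|\le N_*^{\,1+\log_2(2Q/\delta)}.$$
Summing over the resolutions gives the deployment bound.

*Running time.* The same covering argument shows that each $C_p$ has boundedly many generators. A grid on their coefficients gives a net of size $\mathrm{poly}(1/\delta)$, and each vector operation costs $O(k)$. ∎

**Corollary 5 (The critical case and cumulative loss).** *If $\rho(H)\le1$, an $\varepsilon$-stable profile can be found with a number of deployments that depends only on $S$, $M$ and $\varepsilon$. If the risks are also $L$-smooth in the agents' own actions, a learner achieves $\mathrm{Reg}_T/k=o(T)$ uniformly in $n$. When $\rho(H)<1$, this improves to $O(T^{1-c})$ for some $c>0$.*

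*Proof.* Theorem 4 uses only (1) and boundedness. Apply it with accuracy $\varepsilon/2$ to $(1-\varepsilon/2)B$, whose matrix is $(1-\varepsilon/2)H$. The output is $\varepsilon$-stable for $B$.

For the loss bound, find such a profile and then keep deploying it. Each search round costs at most $2L$ per agent, and each later round at most $L\varepsilon^2/2$. Let $\varepsilon\to0$ slowly with $T$. When $\rho(H)<1$, use Theorem 4 directly with $\varepsilon=T^{-1/(C+2)}$. ∎

These guarantees cover systems on which retraining fails. For example, let every agent respond with $-\rho\operatorname{avg}_jw_j$, clipped to $[-1,1]$. Retraining then has a two-cycle for every $\rho\ge1$.

## 6 Supercritical Regime

We now show that the condition $\rho(H)\le1$ cannot be relaxed for any population network.

**Hard family.** We use losses $\ell_i(u;z)=\frac12(u-z_i)^2$ and let $D(w)$ be the point mass at $B(w)$. In this way every map into $[-1,1]^k$ satisfying (1) defines a system that meets Assumptions 1 and 2. Observing $B(w)$ reveals the entire induced distribution.

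**Theorem 6 (Exponential lower bound above the threshold).** *If $\rho(H)>1$, there are $\varepsilon_0,c>0$, depending only on $S$ and $M$, such that the following holds for all large $n$. There is a distribution over systems in the hard family on which every randomized learner satisfies, with probability at least $1-e^{-cn}$,*
$$\frac1k\sum_i|w_i^t-B_i(w^t)|\ge\varepsilon_0\qquad\text{for all }t\le e^{cn}.$$
*In particular, $\mathbb E[\mathrm{Reg}_T]/k\ge\varepsilon_0^2T/4$ for every $T\le e^{cn}$.*

*Proof sketch; full proof in Appendix A.* Let $Y$ be a square with a thin ribbon glued along its boundary, winding around it exponentially many times. This space has an almost nonexpansive self-map whose approximate fixed points all lie at the far end of the ribbon.

We encode points of $Y$ as deployments of one population. Along the boundary of the square, almost every agent moves at unit speed. Height in the ribbon is written with random sign vectors that change from lap to lap. Two points on different laps then differ, agent by agent, by a sum of three terms with nearly independent signs. The mean absolute value of such a sum is at least half its maximum. This allows a decoder from $\|\cdot\|_1$ back to $Y$ with Lipschitz constant arbitrarily close to $2$.

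Each population decodes the populations that influence it, averages the results, applies the self-map, and re-encodes. The condition $\rho(H)>1$ provides enough sensitivity to do this. A deployment reveals only the next few sign vectors, so reaching the end takes exponentially long. ∎

## 7 Discussion

**Two thresholds.** The condition $\rho(S+M)<1$ guarantees that retraining converges. The condition $\rho(S+M/2)\le1$ determines whether any learner can find a stable profile at a cost independent of population size. In the uniform rank-one family, the first boundary is at $1$ and the second at $2$.

**Vector-valued agents.** Suppose agents act in $\mathbb R^d$, with responses in the unit ball. By Jung's theorem, a set of diameter one lies in a ball of squared radius $d/(2d+2)$. Two independent samples from it therefore have mean distance at most $\sqrt{d/(d+1)}$. Sections 4 and 5 hold with this constant in place of $\frac12$, and Theorem 6 applies through one coordinate. The uniform rank-one threshold thus lies in $[\sqrt{1+1/d},\,2]$, so it exceeds one in every fixed dimension. We do not determine its value for $d\ge2$.

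**Limitations and extensions.** Our learner coordinates the agents and observes exact best responses. Its exponent comes from Ramsey's theorem and is far too large for practical use. The optimal exponent is open, as is the rate on the boundary. The characterization covers population networks. Its positive half extends to any network dominated entrywise by a learnable one, and its negative half to any network that dominates a hard one. Sparse networks are not classified.

## Appendix A: Full Proof of Theorem 6

Fix a small $\eta>0$ with $1/\eta$ an integer, to be chosen in terms of $S$ and $M$. Set
$$\tau=\eta^4,\qquad \ell=\eta^5,\qquad r=\eta^6,\qquad \delta=\eta^7,\qquad\lambda=1+11\eta.$$
Constants in $O(\cdot)$ are absolute unless indicated. A map is *almost nonexpansive* if it is $(1+O(\eta))$-Lipschitz.

On a convex domain, it suffices to check a Lipschitz bound between each point and all sufficiently close points. In particular, a continuous map can be checked locally on each of finitely many closed pieces.

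### A.1 A space with a distant fixed point

On $\mathbb R^2$, write $|z|=|z_1|+|z_2|$ and $|z|_\infty=\max\{|z_1|,|z_2|\}$. Distances refer to $|\cdot|$. Let $\Delta=[-1,1]^2$. Let $\gamma$ be the $8$-periodic unit-speed parametrization of its boundary with $\gamma(t)=(1,t)$ for $|t|\le1$. Whenever either is below $2$, the distance $|\gamma(t)-\gamma(t')|$ equals the distance from $t$ to $t'$ in $\mathbb R/8\mathbb Z$.

For $z\ne0$, define $\theta(z)\in\mathbb R/8\mathbb Z$ by $z=|z|_\infty\gamma(\theta(z))$. Its local Lipschitz constant is $1/|z|_\infty$. Let $\omega(z)\in[0,4]$ be the distance from $\theta(z)$ to $4$, and put
$$Kz=z\,\min\{1+\eta\,\omega(z),\ 1/|z|_\infty\},\qquad K0=0.$$
This is a $(1+6\eta)$-Lipschitz radial expansion followed by the $1$-Lipschitz radial retraction onto $\Delta$.

For an integer $N\ge3$, let $I=[-1,4N]$ and let $\Sigma=I\times[0,r]$ be the *ribbon*. Form $Y$ from $\Delta$ and $\Sigma$ by identifying $(t,0)$ with $\gamma(t)$. Its path metric is
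$$d(z,z')=|z-z'|,\qquad d((t,h),z)=h+|\gamma(t)-z|,$$
$$d((t,h),(t',h'))=\min\{|t-t'|+|h-h'|,\ h+h'+|\gamma(t)-\gamma(t')|\}.$$
The second term is the minimum when $|t-t'|\ge5$. A Lipschitz bound on $Y$ can be checked on $\Delta$ and $\Sigma$ separately.

Extend $K|_\Delta$ to $Y$ by the identity on $\Sigma$. Put $\operatorname{time}(t,h)=\max\{t,0\}$ for $h>0$, and $\operatorname{time}=0$ on $\Delta$.

**Lemma 7.** *There is an almost nonexpansive $f:Y\to Y$ with $\operatorname{time}(fy)\le\operatorname{time}(y)+1$ and the following property. For each $j\ge1$ there is $\varepsilon_1>0$, independent of $N$, such that $d(y,fK^jy)\ge\varepsilon_1$ whenever $\operatorname{time}(y)\le4N-1$.*

*Proof.* Define $\pi:\mathbb R^2\to Y$ to be the identity on $\Delta$ and $\gamma(\theta(z))$ outside it, with one exception. If $z\notin\Delta$ and $\theta(z)$ has a representative $t\in[-\eta,\eta]$, set
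$$\pi(z)=\big(t,\ \min\{|z|_\infty-1,\ r(1-|t|/\eta)\}\big)\in\Sigma .$$
In this region $t=z_2/z_1$ and $|z|_\infty=z_1$, so $\pi$ is almost nonexpansive.

Let $e=(1,0)$, $\mu(t)=(1-2|t|/\eta)_+$ and $V(t)=(-t\mu(t),\,2\mu(t)-1)$. The vector $V(t)$ never vanishes, and it equals $(0,-1)$ for $|t|\ge\eta/2$. Put $f(z)=\pi(z+\delta e)$ on $\Delta$. On $\Sigma$, put
$$f(t,h)=\begin{cases}
\pi\big(\gamma(t)+(\delta-h)e\big), & h\le\delta,\ |t|\ge\eta/2,\\[2pt]
\Big(\dfrac{t}{1+\delta-h}-ht\mu(t),\ \ \delta-h+2h\mu(t)\Big), & h\le\delta,\ |t|\le\eta/2,\\[6pt]
(t,h)+\delta\,V\big(\min\{t,\ \eta(1-2h/r)\}\big), & h\ge\delta .
\end{cases}$$
In the last case, truncate the first coordinate at $4N$. The displacement there points straight down when $h\ge3r/4$ or $t\le-\eta/2$, so the image stays in $\Sigma$.

The formulas agree at $h=0$, at $h=\delta$ and at $|t|=\eta/2$. The first is almost nonexpansive because $\pi$ is. The second has partial derivatives $(1,0)+O(\eta)$ and $(0,2\mu-1)+O(\eta)$. The third adds to the identity a map with Lipschitz constant $O(\delta/r)=O(\eta)$. The bound on time is immediate.

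We next exclude fixed points of $fK^j$. For $z\in\Delta$, write $K^jz=az$ with $a\ge1$.

- An interior fixed point would satisfy $(a-1)z=-\delta e$. This forces $\theta(z)=4$ and hence $a=1$, a contradiction.
- At a boundary fixed point, $z+\delta e$ must lie farther out on the ray through $z$. Thus $z=e$. But $f(e)$ has height $\delta$.

Now consider $(t,h)$ with $h>0$ and $t\le4N-1$.

- In the first case of the definition, a fixed point needs $h<\delta$ and $|t|<\eta$. The first coordinate then moves to $t/(1+\delta-h)\ne t$.
- In the second case, the first coordinate is fixed only if $t=0$, or if $h=\delta$ and $\mu(t)=0$. The height then changes by $\pm\delta$.
- In the third case, $V\ne0$.

On the set in question, $d(y,fK^jy)$ is continuous and given by a formula independent of $N$. It is $8$-periodic in $t$ for $t\ge1$. Compactness gives $\varepsilon_1$. ∎

### A.2 Recovering a point from distance data

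Let $\mathcal Z$ be the set of pairs $(z,G)\in\mathbb R^2\times C(I)$ satisfying
$$G(t)+G(t')\ge|\gamma(t)-\gamma(t')|\quad\text{whenever }|t-t'|\ge5, \tag{3}$$
$$G(t)\ge\lambda|z-\gamma(t)|-\eta^3\quad\text{for all }t. \tag{4}$$
This set is convex. Give it the norm $\max\{|z|,\|G\|_\infty\}$.

**Lemma 8.** *There is an almost nonexpansive $\Psi:\mathcal Z\to Y$ with the following properties.*

*(a) If $G(t)\ge(1+3\eta)|Kz-\gamma(t)|$ for all $t$, then $\Psi(z,G)=Kz$.*

*(b) If $(t_0,h_0)\in\Sigma$ and $G(t)\ge|\gamma(t)-\gamma(t_0)|-h_0$ for all $t$, with equality at $t_0$, then $\Psi(z,G)=(t_0,h_0)$.*

*(c) If $t_0\ge0$ and the inequality in (3) holds for all $t,t'\ge t_0$, then $\operatorname{time}\Psi(z,G)\le t_0+1$.*

*Proof. Construction.* For $|z|_\infty<1-\eta^2$, put $\Psi(z,G)=Kz$. Otherwise write $Kz=(1-u)\gamma(\theta)$, where $0\le u\le\eta^2$. Let the *window* consist of all $t\in I$ with $t\equiv\theta+o(t)\pmod 8$ for an offset $|o(t)|\le\frac12$. We call its connected components *laps*. In the window,
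$$|o(t)|+u\le(1+3\eta)|Kz-\gamma(t)|\le(1+10\eta)|z-\gamma(t)|. \tag{5}$$
The second inequality is the Lipschitz bound for $K$. The first is clear if $u=0$. If $u>0$, then $\theta=4+s$ with $|s|\le2\eta$, and $|Kz-\gamma(t)|=u+|o(t)+us|$, which gives the claim. Combining (4) and (5),
$$G(t)\ge|o(t)|+u+\eta|z-\gamma(t)|-\eta^3. \tag{6}$$

Taking extrema over the window, define
$$\alpha=\max\Big\{-\eta^2,\ \max_t\big(o(t)-G(t)\big)\Big\},\qquad
\beta=\min\Big\{\eta^2,\ \min_t\big(o(t)+G(t)\big)\Big\}.$$
By (6), $\alpha\le\eta^3$ and $\beta\ge-\eta^3$. By (5) and (6), points with $|o(t)|\ge\frac14$ affect neither quantity.

If $\alpha\le\beta$, let $\alpha'$ and $\beta'$ be the projections of $-u$ and $u$ onto $[\alpha,\beta]$. Put
$$\Psi(z,G)=(1-u')\gamma(\theta'),\qquad \theta'=\theta+\tfrac{\alpha'+\beta'}2,\quad u'=\tfrac{\beta'-\alpha'}2 .$$

If $\alpha>\beta$, the two values are attained at points $t_1$ and $t_2$ of the window, and
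$$G(t_1)+G(t_2)<o(t_1)-o(t_2)\le|\gamma(t_1)-\gamma(t_2)|. \tag{7}$$
By (3), all such maximizers and minimizers lie on a single lap. Their optimality gives $o(t_2)\le\frac{\alpha+\beta}2\le o(t_1)$. Let $t^*\in[t_2,t_1]$ have offset $\frac{\alpha+\beta}2$, and put
$$\Psi(z,G)=\big(t^*,\ \min\{r,\tfrac{\alpha-\beta}2\}\big)\in\Sigma .$$

If $G\ge|o|+u$ throughout the window, then $\alpha\le-u$ and $\beta\ge u$, so $\Psi=Kz$. By (6) this happens when $|z|_\infty=1-\eta^2$, so the two parts of the definition match. By (5) it also proves (a).

*Lipschitz bound.* Work in the region $|z|_\infty\ge1-\eta^2$, with a local real lift of $\theta$. The functions $\theta$ and $\theta\pm u$ are locally almost nonexpansive. Indeed, where $u>0$ we have $\theta=4+z_2/z_1$ and $u=1+(1+\eta\omega)z_1$. Their gradients are $(0,-1)+O(\eta)$ and $(1,0)+O(\eta)$.

The ends of the window are irrelevant, so locally we may keep the window fixed. The number $\theta+o(t)$ then does not depend on $z$. Hence $\theta+\alpha$ and $\theta+\beta$ are locally almost nonexpansive. So are $\theta+\alpha'$ and $\theta+\beta'$, which are medians of such functions.

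We now use the identity $|a|+|b|=\max\{|a+b|,|a-b|\}$.

- Where $\alpha>\beta$, the selected lap is locally constant. The identity bounds the change in $(t^*,\frac{\alpha-\beta}2)$ by the larger of the changes in $\theta+\alpha$ and $\theta+\beta$.
- The same bound holds between a point with $\alpha=\beta$, whose image is $\gamma(\theta+\alpha)$, and a nearby point with $\alpha>\beta$, whichever lap is selected.
- Where $\alpha\le\beta$, the identity bounds the change in $(\theta',u')$. Passing to $(1-u')\gamma(\theta')$ loses only a factor $1+O(\eta)$. This is because $u'>0$ forces $\theta'=4+O(\eta)$, where $|\gamma(\theta')|=1+O(\eta)$.

Thus $\Psi$ is almost nonexpansive.

*Properties (b) and (c).* Under the hypothesis of (b), inequality (4) gives $|z-\gamma(t_0)|\le\eta^3$. So $t_0$ lies in the window, with $|o(t_0)|\le2\eta^3$. Then $\alpha=o(t_0)+h_0$ and $\beta=o(t_0)-h_0$, both attained at $t_0$. This proves (b).

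Under the hypothesis of (c), a positive height forces $t_2<t_0$ by (7). Since $t^*\le t_2+1$, this proves (c). ∎

The same lemma lets us average points of $Y$. Let $\bar y=y$ for $y\in\Delta$, and $\bar y=\gamma(t)$ for $y=(t,h)$. Define
$$\Phi(y)=\Big(\bar y,\ \ t\mapsto\min_{0\le h\le r}\big(\lambda\,d(y,(t,h))-h\big)\Big).$$
This map is $\lambda$-Lipschitz. The triangle inequality gives (3), and $d(y,(t,h))\ge|\bar y-\gamma(t)|$ gives (4). So $\Phi$ takes values in $\mathcal Z$. Lemma 8(a) on $\Delta$ and Lemma 8(b) on $\Sigma$ yield
$$\Psi\circ\Phi=K. \tag{8}$$

### A.3 Encoding the space in one population

Divide a population into $2/\eta$ *classes* of size $n'=\lfloor\eta n/2\rfloor$. Index the classes by a sign $\sigma=\pm1$ and a phase $\varphi$. The phases are $1/\eta$ equally spaced points from $-\tau$ to $\tau$.

Fewer than $2/\eta$ agents are left over. The encoder will give them the value zero, and the decoder will ignore them. For large $n$ this changes Lipschitz constants by a factor $1+O(\eta)$, so we omit these agents from all averages.

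Define
$$(\iota z)_i=z_1+\sigma_iz_2,\qquad \Pi x=(\operatorname{avg}_ix_i,\ \operatorname{avg}_i\sigma_ix_i).$$
Then $\|\iota z\|_\infty=|z|$ and $\Pi\iota z=z$. Moreover, $|\Pi x|$ is the larger absolute value of the means of $x$ on the two halves $\sigma=\pm1$. Hence $|\Pi x|\le2\|x\|_1$.

**The boundary curve.** With $\Lambda(t)=2-\operatorname{dist}(t,8\mathbb Z)$, we have $(\iota\gamma(t))_i=\Lambda(t-\sigma_i)$. We stagger the turning times by setting $c^0_i(t)=\Lambda(t-\sigma_i-\varphi_i)$. The phases are symmetric, so $\Pi c^0(t)=\gamma(t)$ unless $t$ is within $\tau$ of an odd integer.

At $t=1+s$ with $|s|\le\tau$, the two half-means are $-s$ and a $1$-Lipschitz function $A(s)=2-O(\tau)$. Therefore
$$\theta(\Pi c^0(1+s))=1+\frac{2s}{A(s)+|s|}.$$
The other corners are symmetric. So $\theta\circ\Pi c^0$ lifts to an increasing map $\psi$ with slopes $1+O(\tau)$, equal to the identity away from the corners.

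Put $c=c^0\circ\psi^{-1}$. Then $\Pi c(t)$ lies on the ray through $\gamma(t)$, and
$$\|c(t)-\iota\gamma(t)\|_\infty=O(\tau),\qquad K\Pi c(t)=\gamma(t). \tag{9}$$

**The words.** Let $v_{-1},\dots,v_N\in\{\pm1\}^{n'}$. Call these words *good* if each word, and each entrywise product of two words with distinct indices, has mean in $[-\eta,\eta]$. Assume for now that they are good.

For the $l$th agent $i$ of a class with phase $\varphi$, set
$$\xi_i(t)=v_j(l)\qquad\text{when } t-\varphi\in[4j+\ell,\,4j+4].$$
Interpolate linearly across the remaining *transition* intervals. The vector $\xi(t)$ involves only words with $|4j-t|<5$.

The phases are at least $2\ell$ apart. So during any time interval of length $O(\ell)$, only an $O(\eta)$ fraction of the classes has a transition of $\xi$ or a turning point of $c$.

**The encoder.** Let $\chi(z)=\big(1-4(1-|z|_\infty)/\eta\big)_+$. Define $E:Y\to[-3,3]^n$ by
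$$E(t,h)=c(t)+h\,\xi(t),\qquad E(z)=\iota Kz+\chi(z)\,(c-\iota\gamma)(\theta(z)).$$
The formulas agree on $\partial\Delta$.

The map $E$ is almost nonexpansive into $\|\cdot\|_\infty$. On $\Sigma$ this follows from $r/\ell=\eta$. On $\Delta$, the variation of $\chi$ contributes $O(\tau/\eta)$. Where $\omega\le\frac12$, the vector $c-\iota\gamma$ is constant. Where $\omega\ge\frac12$ and $\chi>0$, we have $Kz=\gamma(\theta)$. There $E=(1-\chi)\iota\gamma(\theta)+\chi c(\theta)$ is a convex combination of locally almost nonexpansive maps.

**Lemma 9.** *There is $L_0=2+O(\eta)$, with $L_0\ge2\lambda$, such that for $y=(t,h)$ and $y'=(t',h')$ in $\Sigma$,*
$$L_0\|E(y)-E(y')\|_1\ge d(y,y').$$
*If one or both of $\xi(t),\xi(t')$ are replaced by independent uniform sign vectors, the expected left side is at least $h+h'+|\gamma(t)-\gamma(t')|$.*

*Proof.* Let $g=|\gamma(t)-\gamma(t')|$. By (9), $g\le2(1+6\eta)\|c(t)-c(t')\|_1$. If $g\ge\ell$, then $h,h'\le\eta g$, and both claims follow.

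If $g<\ell$, then $t-t'$ is within $\ell$ of $8\mathbb Z$. Discard the $O(\eta)$ fraction of classes with a turning point or a transition within $\ell$ of $t$ or $t'$. In each remaining class, $c_i(t)-c_i(t')$ is a constant of absolute value $g'=(1+O(\tau))g$.

If $|t-t'|<\ell$, the class uses the same word at both times. Its mean absolute difference is then at least $(1-\eta)\max\{g',|h-h'|\}$, which suffices.

Otherwise it uses words with distinct indices, and each pair of signs has frequency at least $(1-3\eta)/4$. The same frequency bound holds in expectation after either random replacement, whatever the value of $t-t'$. For independent uniform signs $\zeta_1,\zeta_2,\zeta_3$,
$$\mathbb E|g'\zeta_1+h\zeta_2+h'\zeta_3|\ge\tfrac12(g'+h+h').$$
To see this, multiply the sum by the majority of the three signs, which has correlation $\frac12$ with each. By symmetry, fixing $\zeta_1$ does not change the left side. Both claims follow. ∎

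**The decoder.** For $x\in\mathbb R^n$, let
$$g_x(t,h)=\operatorname{avg}_i\max\{|x_i-c_i(t)|,\ h\}.$$
This is the expectation of $\|x-c(t)-h\zeta\|_1$ over a uniform sign vector $\zeta$. Take $L=(1+C\eta)L_0$ for a large absolute constant $C$, and define
$$G^0_x(t)=\min_{0\le h\le r}\big(L_0\,g_x(t,h)-h\big),$$
$$G_x(t)=\min\Big\{G_x^0(t),\ \min_{0\le h\le r}\big(L\|x-E(t,h)\|_1-h\big)\Big\}.$$
The function $G_x^0$ does not depend on the words. It keeps the decoder from leaking words that the learner has not yet found.

By Lemma 9 and the triangle inequality, $G_x$ satisfies (3), and $G^0_x$ satisfies that inequality for *all* $t,t'$. Also,
$$G_x(t)\ge L_0\|x-c(t)\|_1-O(r)\ge\lambda|\Pi x-\gamma(t)|-O(\tau),$$
which gives (4). We may therefore define
$$R(x)=\Psi(\Pi x,G_x).$$
The map $R$ is $(2+O(\eta))$-Lipschitz from $\|\cdot\|_1$ to $Y$.

Say that $x$ is *blind* to a word $v$ if, in every class and for every $a\in\mathbb R$,
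$$|\operatorname{avg}_l v(l)\operatorname{sign}(x_l-a)|\le\eta.$$

**Lemma 10.** *If $x$ is blind to the words involved in $\xi(t)$, then $G_x(t)=G_x^0(t)$. Moreover, $R\circ E=K^2$.*

*Proof.* For $\zeta=\pm1$ and $b\in\mathbb R$,
$$|b-h\zeta|=\max\{|b|,h\}-\frac\zeta2\int_{-h}^h\operatorname{sign}(b-a)\,da .$$
Apply this with $b=x_i-c_i(t)$, noting that $c_i(t)$ is constant on each class. Blindness handles the classes that are not in transition. The others form an $O(\eta)$ fraction and lose at most $2h$ each. Since $g_x\ge h$,
$$\|x-E(t,h)\|_1\ge g_x(t,h)-O(\eta)h\ge(1-O(\eta))\,g_x(t,h).$$
The choice of $L$ gives the first claim.

Let $x=E(t_0,h_0)$. Lemma 9 gives $G_x(t)\ge|\gamma(t)-\gamma(t_0)|-h_0$, with equality at $t_0$. Lemma 8(b) then gives $R(x)=(t_0,h_0)$.

Let $x=E(z)$ with $z\in\Delta$. This vector is constant on classes, so it is blind to all the words. Treating the halves $\sigma=\pm1$ separately shows that $2g_x(t,h)\ge|\Pi x-\Pi c(t)|+h$. Therefore
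$$G_x(t)=G_x^0(t)\ge\lambda|\Pi x-\Pi c(t)|\ge(1+3\eta)|K\Pi x-\gamma(t)|,$$
and Lemma 8(a) gives $R(x)=K\Pi x$.

Finally, $\Pi x=Kz$ unless $\chi(z)>0$ and $\theta(z)$ is within $\tau$ of a corner. In that case $Kz=\gamma(\theta)$ and $\Pi x=(1+O(\tau))\gamma(\theta)$. In both cases $K\Pi x=K^2z$. ∎

### A.4 Placing the construction on the network

Choose an irreducible principal block of $H$ with spectral radius $\bar\rho=\rho(H)>1$. Scale its positive Perron vector $q$ so that $q_a\le\frac13$. Populations outside the block always respond with zero. From now on, population indices range over the block.

The eigenvalue equation gives
$$\sum_bM_{ab}q_b=2(\bar\rho-s_a)q_a\ge2\bar\rho\,(1-s_a)q_a. \tag{10}$$
So $P_{ab}=M_{ab}q_b/\sum_{b'}M_{ab'}q_{b'}$ defines an irreducible stochastic matrix. Let $p$ be its period. Set $f_a=f$ on one of its cyclic classes, and $f_a=\mathrm{id}$ on the others.

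Given a profile $w$, put $x_b=w_b/q_b$ and define
$$y_a=f_a\Big(\Psi\Big(\sum_bP_{ab}\,\Phi(R(x_b))\Big)\Big),\qquad 
B_a(w)=s_a\operatorname{clip}(w_a)+(1-s_a)\,q_aE(y_a).$$
Here $\operatorname{clip}$ projects each entry onto $[-1,1]$. The definition makes sense because $\mathcal Z$ is convex, and $B$ takes values in $[-1,1]^k$.

For two profiles,
$$\|E(y_a)-E(y_a')\|_\infty\le(2+O(\eta))\sum_bP_{ab}\|w_b-w_b'\|_1/q_b.$$
Choose $\eta$ so that this constant is at most $2\bar\rho$. Then (10) shows that $B$ satisfies (1).

**Lemma 11.** *For small enough $\eta$ there is $\varepsilon_0>0$, independent of $n$ and $N$, such that $\frac1k\sum_i|w_i-B_i(w)|<\varepsilon_0$ implies $\operatorname{time}(y_a)>4N-1$ for some $a$.*

*Proof.* In this proof, constants in $O(\varepsilon_0)$ may depend on $S$ and $M$. The function $u\mapsto u-s_a\operatorname{clip}(u)$ has slope at least $1-s_a$, and $q_aE(y_a)$ lies in the unit cube. So the hypothesis gives $\|x_a-E(y_a)\|_1=O(\varepsilon_0)$. By Lemma 10,
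$$d(R(x_a),K^2y_a)=O(\varepsilon_0).$$
For distinct $a,a'$ in the same cyclic class, it follows that
$$d(y_a,y_{a'})\le(1+O(\eta))\sum_{b\ne b'}P_{ab}P_{a'b'}\,d(y_b,y_{b'})+O(\varepsilon_0).$$

Two independent copies of the chain $P$, started in the same cyclic class, meet almost surely. Hence the matrix $(P_{ab}P_{a'b'})$ on such distinct pairs has spectral radius below one. For small $\eta$, all these distances are therefore $O(\varepsilon_0)$.

By (8), $y_a$ is then within $O(\varepsilon_0)$ of $f_aK^3y_b$, for any $b$ in the next cyclic class. Going once around the cycle, starting from the class that uses $f$, gives
$$d(y_a,fK^{3p}y_a)=O(\varepsilon_0).$$
Lemma 7 completes the proof. ∎

### A.5 Each deployment reveals at most five new words

Let $t_0\ge0$, and suppose that every $x_b$ is blind to every word $v_j$ with $4j>t_0$. We follow the computation of $B(w)$.

1. By Lemma 10, $G_{x_b}=G^0_{x_b}$ for $t\ge t_0+5$. So $R(x_b)$ can be computed from the words with $4j<t_0+10$. By Lemma 8(c), its time is at most $t_0+6$.
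2. If $\operatorname{time}(y)\le t_0+6$ and $t\ge t_0+11$, the function in $\Phi(y)$ is at least $|\bar y-\gamma(t)|$. It thus satisfies the inequality in (3) for all $t,t'\ge t_0+11$, and averaging preserves this. Lemmas 8(c) and 7 give $\operatorname{time}(y_a)\le t_0+13$.
3. The maps $\Psi$, $\Phi$ and $f$ do not depend on the words. Hence $B(w)$ can be computed from the words with $4j\le t_0+20$.

Now let $T=\lceil e^{cn}\rceil$ and $N=5T+5$. Draw the words independently and uniformly. If they are good, use the system above. Otherwise use $B=0$.

Fix the learner's random bits and consider a simulated run. In round $u=0,\dots,T$, answer with the computation in steps 1–3 for $t_0=20u$, or with zero if that computation is undefined. The simulated deployment in round $u$ depends only on the words with $j\le5u$. It is therefore independent of all later words.

Within a class, a fixed vector produces at most $2n'+1$ different vectors $\operatorname{sign}(x_l-a)$. By Hoeffding's inequality, an independent word has correlation above $\eta$ in absolute value with any one of them with probability at most $2e^{-\eta^2n'/2}$. The same bound applies to each condition in the definition of good words.

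A union bound shows that, except with probability
$$O(mnN^2)\,e^{-\eta^2n'/2},$$
the words are good and, for every $u\le T$, each block $x_b$ of the simulated deployment in round $u$ is blind to all $v_j$ with $j>5u$. For small $c>0$ and large $n$, this probability is at most $e^{-cn}$.

Outside this exceptional event, the simulated and real runs coincide, by induction on the round. Every deployment then has
$$\operatorname{time}(y_a)\le20T+13<4N-1\qquad\text{for all }a.$$
By Lemma 11, every deployment has mean residual at least $\varepsilon_0$.

With quadratic losses, such a round has excess loss $\frac12\sum_i(w_i-B_i(w))^2\ge k\varepsilon_0^2/2$. Summing over rounds and taking expectations proves Theorem 6. ∎
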